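# How hot should a hot start be? A law of cosines for short-step infeasible-start linear programming

Claude

*Autonomous unpublished manuscript*

A linear program in $n$ variables is to be solved to duality gap $n\nu^*$, starting from the point with barrier parameter $\theta$ on the central path of an earlier program. The two programs have the same matrix, both are strictly primal and dual feasible, and $\nu^*\le\theta\le1$. We determine the least number of short steps needed when the iterates stay near the surface of analytic centers joining the programs. The answer is exact up to an additive constant that depends on the data but not on $\theta$ or $\nu^*$. It is proportional to the third side of a triangle with sides $\sqrt n\ln(1/\theta)$ and $\sqrt n\ln(1/\nu^*)$, whose included angle is read off from the parametric optimal solutions. In the nondegenerate case this angle is $\min\{\pi,\,2p\arccos(1-1/n)\}$, where $p$ is the number of pivots of the self-dual parametric simplex method. In that case, as $\nu^*\to0$, the best hot start saves an unbounded number of steps exactly when $p<\pi/(4\arccos(1-1/n))\approx0.555\sqrt n$. We also give an algorithm that does not know the angle and attains the least count up to an absolute factor and a data-dependent additive constant.

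**Keywords:** Linear program, interior-point, hot start, surface of analytic centers, parametric simplex method.

## 1. Introduction

We study the primal-dual pair

$$\text{P:}\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad\qquad \text{D:}\quad \max\{b^Ty : A^Ty+s=c,\ s\ge0\}.$$

Freund [6] treats a starting point $(\hat x,\hat s)>0$ with $\hat x_j\hat s_j=\theta$ for all $j$ as part of the input. His algorithm takes short Newton steps along a two-parameter family of barrier problems, sometimes reducing infeasibility and sometimes raising the barrier weight. He explains how an old solution yields such a start for any chosen $\theta$, and observes that a "hot" start with a wrong guess of the basis can be very slow.

This leaves $\theta$ free. A small value saves work at the end, but makes every wrong guess expensive to undo. What is the best $\theta$? How wrong may the guess be before it becomes useless?

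We answer both questions for short-step methods in the limit of high accuracy. We attach an angle $\Theta\ge0$ to any two strictly feasible primal-dual pairs with the same matrix. Put $h=\ln(1/\theta)$ and $\ell=\ln(1/\nu^*)$, with $0\le h\le\ell$. Over all ways of varying the two parameters, the least number of steps of size $r$ is

$$\frac{\sqrt n}{r}\sqrt{h^2+\ell^2-2h\ell\cos\min\{\Theta,\pi\}}+O(1), \tag{1.1}$$

where the last term depends on the data but not on $h$ or $\ell$. Degeneracy is allowed. If $\Theta<\pi/2$, the best start has $\theta=(\nu^*)^{\cos\Theta}$ and asymptotically costs $\sin\Theta$ times as much as a cold start. If $\Theta\ge\pi/2$, no $\theta$ saves more than a bounded number of steps. Without degeneracy, each parametric simplex pivot adds exactly $2\arccos(1-1/n)$ to $\Theta$.

The solutions of the barrier problems form the surface of analytic centers of Mizuno, Todd and Ye [10]. They study its boundary and show that methods for self-dual embeddings, such as that of Ye, Todd and Mizuno [16], can be viewed as moving on it. Holder [8] characterizes the convergence of centers under simultaneous changes of $b$ and $c$. These works concern limits of centers, whereas we need distances between them.

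Among analyses of warm starts, Yıldırım and Wright [17] back up along the old iterates to a point determined by the size of the perturbation and by condition numbers. For other starting-point constructions see Skajaa, Andersen and Ye [13] and Chen, Goulart and Jones [3]. We know of no earlier bound that is exact to leading order on each instance. When $\theta=\nu^*$ and the guess is wrong, the self-dual bound is of order $\sqrt n\,\ell$. With $p$ nondegenerate pivots, our algorithm takes $O(\min\{p,\sqrt n\}\,\ell)$ steps plus a data-dependent constant.

Counting short steps by length in the barrier metric is due to Nesterov and Todd [11], who prove that the primal-dual central path is within a factor $\sqrt2$ of a shortest curve. Replacing centers by piecewise linear models in logarithmic coordinates is the tropical viewpoint of Allamigeon, Benchimol, Gaubert and Joswig [2]. We show that the model of the surface is a fan of flat sectors, which unfolds into the plane.

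Section 2 defines the steps and the angle, and section 3 states the step counts. Section 4 presents the algorithm and section 5 its complexity. Sections 6 and 7 contain the main proofs. Section 8 discusses the scope of the results.

**Notation**

The vector of ones is $e$, $\|\cdot\|$ is the Euclidean norm, and $X=\operatorname{diag}(x)$. Logarithms and quotients of vectors are taken componentwise. For $z=(x,s)\in\mathbb R^{2n}$ we call $x_j$ and $s_j$ *partners*, and write
$$\nu(z)=x^Ts/n,\qquad \langle z,z'\rangle=x^Ts'+s^Tx'.$$
We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. These constants, and those in $O(1)$, may depend on the two programs and on the numbers $\gamma,r$ of section 2.2. They never depend on $\theta$, $\nu^*$ or the position on the surface.

## 2. The hot-start problem and a measure of distance

### 2.1. THE STARTING POINT

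Let the old program have data $(A,\hat b,\hat c)$. Put $b(\varepsilon)=b+\varepsilon(\hat b-b)$, $c(\varepsilon)=c+\varepsilon(\hat c-c)$ and
$$\mathcal F(\varepsilon)=\{(x,s)\ge0 : Ax=b(\varepsilon),\ s-c(\varepsilon)\in\operatorname{range}A^T\}.$$
Unless stated otherwise, we assume:

(A.1) The $m\times n$ matrix $A$ has rank $m$.

(A.2) Both $\mathcal F(0)$ and $\mathcal F(1)$ contain positive points.

Interpolating these points gives $u^\circ(\varepsilon)\in\mathcal F(\varepsilon)$ with all entries $\asymp1$ for $\varepsilon\in[0,1]$. Hence for each $\nu>0$ there is a unique *center* $z(\varepsilon,\nu)\in\mathcal F(\varepsilon)$ with $x_js_j=\nu$ for all $j$. It is a smooth function of $(\varepsilon,\nu)$. In the notation of [6], it solves $\mathrm{BP}(\varepsilon,\mu)$ with $\nu=\varepsilon\mu$.

The starting point is $\hat z=z(1,\theta)$. Every start allowed in [6] has this form, with $\hat b=A\hat x$ and $\hat c=\hat s$. We take $0<\nu^*\le\theta\le1$, and call $\theta=1$ the *cold* start.

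### 2.2. COUNTING STEPS

Fix $\gamma\in(0,1]$ and $r>0$. A sequence of positive points $z^0,\dots,z^K$ is *admissible* if:

(S.1) $z^k\in\mathcal F(\varepsilon_k)$ for real numbers $\varepsilon_k$, with $z^0=\hat z$, $\varepsilon_0=1$, $\varepsilon_K=0$ and $\nu(z^K)\le\nu^*$.

(S.2) $x^k_js^k_j\ge\gamma\,\nu(z^k)$ for all $j$ and $k$.

(S.3) $\|\ln z^{k+1}-\ln z^k\|\le r$ for all $k<K$.

Condition (S.2) is the usual wide neighborhood, and (S.3) says that steps are short. The iterates of [6] satisfy both for suitable $\gamma$ and $r$. We do not restrict the directions, and neither parameter has to be monotone. Let $K(\theta,\nu^*)$ be the least $K$ over admissible sequences.

### 2.3. THE ANGLE BETWEEN TWO PROGRAMS

For each $\varepsilon\in[0,1]$, a strictly complementary solution determines the optimal partition $(B,N)$, with $x_B>0$ and $s_N>0$. Convex combinations of such solutions show that the values of $\varepsilon$ with a given partition form an interval, possibly a single point (see [1,7]). So finitely many points cut $[0,1]$ into open intervals on which the partition is constant.

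Split each of these intervals at its midpoint. Each *half-interval* $H$ has an outer end $\bar\varepsilon$, an inner end $\tilde\varepsilon$ (the midpoint), and the partition $(B,N)$ of its interval. Define
$$\mathcal G_H=\{z\in\mathcal F(\bar\varepsilon):x_N=0,\ s_B=0\},\qquad T_H=\{j: x_j=s_j=0\text{ for all }z\in\mathcal G_H\}.$$
The set $\mathcal G_H$ is nonempty because projections of polyhedra are closed. The set $T_H$ records where strict complementarity is lost as $\varepsilon\to\bar\varepsilon$. Our measure of distance is

$$\Theta=\sum_H\arccos\Big(1-\frac{|T_H|}{n}\Big). \tag{2.1}$$

We call the family *nondegenerate with $p$ pivots* if the following hold.

- There are $p+1$ intervals, and each has a basis as its set $B$.
- Consecutive bases differ by one exchange.
- In the basic solution of each interval, exactly one entry of $(x_B,s_N)$ vanishes at each end lying in $(0,1)$, and none vanishes at an end $0$ or $1$.

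This is the situation in which Dantzig's self-dual parametric simplex method [4] meets no ties. Then $|T_H|=1$ for $2p$ half-intervals and $|T_H|=0$ for the other two, so

$$\Theta=2p\arccos(1-1/n). \tag{2.2}$$

For an example, take the constraints $x_{2i-1}+x_{2i}=1$ and the costs $c_{2i-1}(\varepsilon)=\varepsilon-a_i$, $c_{2i}(\varepsilon)=0$, with $a_i\notin\{0,1\}$. Suppose $p$ of the $a_i$ lie in $(0,1)$. If these are distinct, (2.2) applies. If they coincide, then $\Theta=2\arccos(1-p/n)$. Simultaneous changes thus contribute much less than successive ones.

## 3. The least number of steps

Put $\bar\Theta=\min\{\Theta,\pi\}$ and
$$D(h,\ell)=\sqrt n\,\sqrt{h^2+\ell^2-2h\ell\cos\bar\Theta}.$$

**THEOREM 3.1** (Law of cosines)

Under (A.1) and (A.2), for all $0<\nu^*\le\theta\le1$,
$$K(\theta,\nu^*)=\frac{D(h,\ell)}{r}+O(1).$$

**COROLLARY 3.2** (The best start)

The minimum of $K(\theta,\nu^*)$ over $\theta\in[\nu^*,1]$ is
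$$\frac{\sqrt n\,\ell}{r}\,\sin\min\{\Theta,\pi/2\}+O(1).$$
It is attained within $O(1)$ at $\theta=(\nu^*)^{\cos\Theta}$ if $\Theta<\pi/2$, and at $\theta=1$ otherwise. For a nondegenerate family, the saving over the cold start is unbounded as $\nu^*\to0$ if and only if
$$p<\frac{\pi}{4\arccos(1-1/n)}.$$

*Proof*

Minimize $D^2/n=(h-\ell\cos\bar\Theta)^2+\ell^2\sin^2\bar\Theta$ over $h\in[0,\ell]$, and use (2.2). □

With $n=10^4$, a hot start helps for up to $55$ pivots. With ten pivots, the best choice is $\theta\approx(\nu^*)^{0.96}$, and the leading term is $28\%$ of that for a cold start.

The standard safeguard in infeasible-start methods forfeits this gain. The algorithm of [6] decreases $\varepsilon$ only after a test which implies

$$\varepsilon_k\langle z^k,\hat z\rangle\le C\,\nu(z^k), \tag{3.1}$$

with $C$ depending only on $n$. The normalizing equation of the self-dual model [16], started at $\hat z$, gives the same inequality along its central trajectory.

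**THEOREM 3.3** (Cost of the test)

Let $(B,N)$ be the optimal partition at $\varepsilon=1$, and suppose no point of $\mathcal F(0)$ has $x_N=0$ and $s_B=0$. Fix $C$. Every admissible sequence that satisfies (3.1) whenever $\varepsilon_{k+1}<\varepsilon_k$ has $K\ge\sqrt n(h+\ell)/r-O(1)$, where $O(1)$ may also depend on $C$.

The gain also disappears if all variables may change by a fixed factor in a single step.

**THEOREM 3.4** (Steps in the infinity norm)

Replace the norm in (S.3) by $\|\cdot\|_\infty$. Suppose at least three optimal partitions occur on $[0,1]$, as happens for a nondegenerate family with $p\ge1$. Then the least number of steps is $(h+\ell)/r+O(1)$.

Our last statement covers the starts built from a simplex solution in [6, section 2.1]. Let $\bar z\ge0$ be strictly complementary, and form $\hat z$ by replacing each zero entry with $\theta$ divided by its partner. The data $\hat b=A\hat x$, $\hat c=\hat s$ now vary with $\theta$.

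**PROPOSITION 3.5**

Suppose the family with $\hat b=A\bar x$, $\hat c=\bar s$ satisfies (A.1) and (A.2) and is nondegenerate with $p$ pivots. Then theorems 3.1 and 5.1 hold for these starts for all sufficiently small $\theta$, with $\Theta$ given by (2.2) and constants independent of $\theta$.

## 4. An algorithm that does not know the angle

For $x>0$, let $\Pi$ be the orthogonal projection onto $\ker(AX)$. The scaled primal Newton direction, as used in [6,12], is
$$d(x,\varepsilon,\nu)=XA^T(AX^2A^T)^{-1}\big(b(\varepsilon)-Ax\big)+\Pi\big(e-Xc(\varepsilon)/\nu\big). \tag{4.1}$$
A *Newton step* replaces $(x,s)$ by $z^+=\big(X(e+d),\ \nu X^{-1}(e-d)\big)$.

The algorithm uses the two kinds of move in [6]. It has no test for choosing between them. Instead it gives them equal budgets, which double until the infeasibility target $\varepsilon^*\in[0,1/2]$ is met.

**ALGORITHM** $(A,b,c,\hat z,\varepsilon^*,\nu^*)$

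**Step 0.** *(Initialize)* Set $z=\hat z$, $\varepsilon=1$, $\nu=\theta$, $R=1$ and $\beta=1+1/(8\sqrt n)$.

**Step 1.** *(Raise $\nu$)* Repeat $R$ times: replace $\nu$ by $\beta\nu$ and take a Newton step.

**Step 2.** *(Lower $\varepsilon$)* Repeat $R$ times:

- Replace $\varepsilon$ by the least $\varepsilon'\in[\varepsilon^*,\varepsilon]$ with $\|d(x,\varepsilon',\nu)\|\le1/4$, and take a Newton step.
- If now $\varepsilon=\varepsilon^*$, go to step 3.

Then double $R$ and go to step 1.

**Step 3.** *(Lower $\nu$)* While $\nu>\nu^*$, replace $\nu$ by $\max\{\nu/\beta,\nu^*\}$ and take a Newton step. Stop.

Since $d$ is affine in $\varepsilon$, the value $\varepsilon'$ is found from a quadratic equation. Each Newton step needs one factorization.

**PROPOSITION 4.1**

Let $d=d(x,\varepsilon,\nu)$.

(i) If $\|d\|\le1/4$, then $0<z^+\in\mathcal F(\varepsilon)$, $x_j^+s_j^+=\nu(1-d_j^2)$, and $\|d(x^+,\varepsilon,\nu)\|\le\|d\|^2$.

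(ii) If $\|d\|\le1/16$ and $\nu/\beta\le\nu'\le\beta\nu$, then $\|d(x,\varepsilon,\nu')\|\le1/4$.

(iii) If $\|d\|\le1/16$, then $\|\ln x-\ln x(\varepsilon,\nu)\|\le16/225$.

*Proof*

The first two claims of (i) follow by substitution. At $x^+$ the first term of (4.1) vanishes, and the second is a projection of $e-X^+s^+/\nu=(d_j^2)_j$. This proves (i).

For (ii), use
$$d(x,\varepsilon,\nu')=(I-\Pi)d+(\nu/\nu')\Pi d+(1-\nu/\nu')\Pi e,$$
whose norm is at most $\beta/16+1/8<1/4$.

For (iii), repeat the Newton step with $\varepsilon$ and $\nu$ fixed. The changes of $\ln x$ have total norm at most $\frac{16}{15}\sum_{i\ge0}16^{-2^i}\le\frac{16}{225}$. The limit has $d=0$, so it is the center. □

By induction, $\|d\|\le1/4$ before every Newton step of the algorithm and $\|d\|\le1/16$ after it. One step moves $\ln x$ by at most $\frac13$, and moves $\ln s$ by at most $\frac13+\frac18+\frac2{15}$. So for $\varepsilon^*=0$ a terminating run is admissible with $\gamma=15/16$ and $r=1$.

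## 5. Complexity analysis of the algorithm

**THEOREM 5.1** (Each instance)

Assume (A.1) and (A.2), and let $\varepsilon^*=0$ and $0<\nu^*\le\theta\le1$. The algorithm returns a feasible pair with gap at most $n\nu^*$ after at most $400\,D(h,\ell)+O(1)$ Newton steps.

By theorem 3.1, this is optimal among admissible sequences with $r=1$, up to an absolute factor and the additive constant. For a nondegenerate family, $\arccos(1-1/n)\le\pi/(2\sqrt n)$ gives $D(\ell,\ell)\le\min\{\pi p,2\sqrt n\}\,\ell$.

The algorithm also has a bound with no data-dependent constant. As in [6], let $\delta_2$ be the least $\delta\ge1$ such that some optimal pair $z^*$ of P and D satisfies $z^*\le\delta\hat z$.

**THEOREM 5.2** (Worst case)

Assume only (A.1) and that P and D have optimal solutions. Let $\hat z>0$ satisfy $\hat x_j\hat s_j=\theta\ge\nu^*$ for all $j$, and let $0<\varepsilon^*\le1/2$. The algorithm returns $z\in\mathcal F(\varepsilon^*)$ with $x^Ts\le n\nu^*$ after at most
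$$C_0\sqrt n\,\big(\ln(\delta_2/\varepsilon^*)+\ln(\theta/\nu^*)\big)$$
Newton steps, where $C_0$ is an absolute constant.

Bounds of this order are known from self-dual embeddings [10,16]. We include it to show that theorem 5.1 costs nothing in the worst-case order.

Both theorems rest on the next lemma. Let $\Lambda(\nu)$ be the length of the curve $\varepsilon\mapsto\ln z(\varepsilon,\nu)$ on $[\varepsilon^*,1]$.

**LEMMA 5.3**

Suppose $\bar\nu\ge\theta$, and $\Lambda(\nu)\le\bar\Lambda$ for all $\nu\ge\bar\nu$. Then the number of Newton steps is at most
$$6+108\sqrt n\ln(\bar\nu/\theta)+240\bar\Lambda+9\sqrt n\ln(\theta/\nu^*).$$

*Proof*

A move in step 2 that does not reach $\varepsilon^*$ has $\|d\|=1/4$, so it moves $\ln x$ by at least $1/5$. By proposition 4.1(iii), the logarithm of the center moves by at least $1/5-32/225>1/20$.

Consider a round with budget $R$ that does not reach $\varepsilon^*$. Its step 2 takes place at $\nu=\theta\beta^{2R-1}$, and $R\le20\Lambda(\nu)$. Either $\nu<\bar\nu$ or $\Lambda(\nu)\le\bar\Lambda$. Since $\ln\beta\ge1/(9\sqrt n)$, we get $R\le\max\{9\sqrt n\ln(\bar\nu/\theta),\,20\bar\Lambda\}$.

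The final budget $R_f$ is therefore $1$ or at most twice this bound. Steps 1 and 2 each take at most $2R_f-1$ Newton steps in all. Step 3 takes at most $2R_f+9\sqrt n\ln(\theta/\nu^*)$. □

## 6. Proofs of theorems 3.1, 3.3 and 3.4

### 6.1. THE SIZE OF THE CENTERS

We begin with a standard comparison; see, for example, Vavasis and Ye [14].

**LEMMA 6.1**

Let $\varepsilon\in[0,1]$ and $z\in\mathcal F(\varepsilon)$. Then
$$\sum_{i=1}^{2n}\frac{z_i}{z_i(\varepsilon,\nu)}=n+\frac{x^Ts}{\nu}. \tag{6.1}$$
If $x_js_j\asymp\nu$ for all $j$, then $z\asymp z(\varepsilon,\nu)$. Every entry of $z(\varepsilon,\nu)$ is $\gtrsim\min\{\nu,1\}$.

*Proof*

Expand $(x-x(\varepsilon,\nu))^T(s-s(\varepsilon,\nu))=0$ and divide by $\nu$ to get (6.1). If $x_js_j\asymp\nu$, then (6.1) gives $z\lesssim z(\varepsilon,\nu)$, and passing to partners gives the reverse inequality. The last claim is (6.1) with $z=u^\circ(\varepsilon)$. □

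Fix a half-interval $H$, and write $T=T_H$, $t=|T|$ and $\varepsilon=\bar\varepsilon+\xi(\tilde\varepsilon-\bar\varepsilon)$. Let $u^0\in\mathcal F(\bar\varepsilon)$ and $u^1\in\mathcal F(\tilde\varepsilon)$ be strictly complementary, and let $u^+\in\mathcal G_H$ have maximal support.

For $j\notin T$, exactly one of $x_j,s_j$ is positive in $u^+$. Call that coordinate *large* and its partner *small*. Both $u^0$ and $u^1$ are complementary to $u^+$. They therefore vanish on small coordinates and are positive on large ones.

**LEMMA 6.2**

Some $u^2\in\mathcal F(\tilde\varepsilon)$ vanishes on the small coordinates and is positive on all others.

*Proof*

There is a $w\in\operatorname{range}A^T$ with $w_{B\setminus T}=0$ and $w_{B\cap T}>0$. Otherwise Motzkin's theorem of the alternative gives $v\in\ker A$ with $v_N=0$ and $0\ne v_{B\cap T}\ge0$. Adding a small multiple of $(v,0)$ to $u^+$ then gives a point of $\mathcal G_H$ that contradicts the definition of $T$.

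Symmetrically, there is a $v\in\ker A$ with $v_{N\setminus T}=0$ and $v_{N\cap T}>0$. Take $u^2=u^1+\eta(v,w)$ with $\eta>0$ small. □

**LEMMA 6.3**

Let $0<\nu\le1$ and $0\le\xi\le1$. In $z(\varepsilon,\nu)$, the large coordinates are $\asymp1$ and the small ones are $\asymp\nu$. For $j\in T$, the pair $x_j,s_j$ behaves as follows.

(i) If $\sqrt\nu\le\xi$, the member positive in $u^1$ is $\asymp\xi$, and its partner is $\asymp\nu/\xi$.

(ii) If $\nu\le\xi\le\sqrt\nu$, the member positive in $u^0$ is $\asymp\nu/\xi$, and its partner is $\asymp\xi$.

(iii) If $\xi\le\nu$, the member positive in $u^0$ is $\asymp1$, and its partner is $\asymp\nu$.

*Proof*

In case (i), put $\sigma=\nu/\xi^2\le1$ and
$$u=(1-\xi)u^++\xi\big((1-\sigma)u^1+\sigma u^2\big).$$
In cases (ii) and (iii), put $\sigma=\nu/\max\{\xi,\nu\}\in[\xi,1]$ and
$$u=(1-\xi)\big((1-\sigma)u^++\sigma u^0\big)+\xi u^2.$$
In all cases $u\in\mathcal F(\varepsilon)$, its large coordinates are $\asymp1$, and its small ones vanish.

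Let $j\in T$. In case (i), the two entries of $u$, in the stated order, are $\asymp\xi$ and $\asymp\xi\sigma=\nu/\xi$. In the other cases they are $\asymp(1-\xi)\sigma+\xi\in[\sigma,2\sigma]$ and $\asymp\xi$.

The point $(1-\nu/2)u+(\nu/2)u^\circ(\varepsilon)\in\mathcal F(\varepsilon)$ has entries $\asymp u_i+\nu$, which are the sizes claimed. Its products are all $\asymp\nu$, so lemma 6.1 transfers these sizes to the center. □

Let $\omega^0,\omega^1\in\{0,1\}^{2n}$ indicate the zero entries of $u^0,u^1$. Let $\omega^+$ equal $0$ on large coordinates, $1$ on small ones, and $1/2$ on the remaining $2t$. With $\lambda=\ln(1/\nu)\ge0$, lemma 6.3 gives

$$\ln z(\varepsilon,\nu)=-\lambda\omega+O(1),\qquad \omega=\omega^0,\ \omega^+,\ \omega^1\quad\text{at}\quad\xi=0,\ \sqrt\nu,\ 1\text{ respectively}. \tag{6.2}$$

We have $\|\omega^0\|^2=\|\omega^1\|^2=n$ and $\|\omega^+\|^2=(\omega^+)^T\omega^0=(\omega^+)^T\omega^1=n-t/2$. So $\omega^+$ makes the same angle $\varphi_H$ with $\omega^0$ and with $\omega^1$, where

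$$\sin^2\varphi_H=\frac t{2n},\qquad 2\varphi_H=\arccos\Big(1-\frac tn\Big). \tag{6.3}$$

### 6.2. THE LOWER BOUND IN THEOREM 3.1

Interpolate an admissible sequence linearly, obtaining $z[\tau]\in\mathcal F(\varepsilon[\tau])$ for $\tau\in[0,K]$. Put $\nu[\tau]=\nu(z[\tau])$. On each segment every coordinate stays between its end values, so

$$\|\ln z[\tau]-\ln z[\tau']\|\le r(|\tau-\tau'|+2). \tag{6.4}$$

By (S.2) and (S.3), all products at $z[\tau]$ are $\asymp\nu[\tau]$. Lemma 6.1 gives $z[\tau]\asymp z(\varepsilon[\tau],\nu[\tau])$ whenever $\varepsilon[\tau]\in[0,1]$.

By (6.2), $z^0$ has $n$ entries $\lesssim\theta$ and $z^K$ has $n$ entries $\lesssim\nu^*$. Together with (6.4) and the last claim of lemma 6.1, this yields

$$\varepsilon[\tau]\in[0,1]\text{ and }\nu[\tau]\gtrsim1\text{ for some }\tau\quad\Longrightarrow\quad rK\ge\sqrt n(h+\ell)-O(1). \tag{6.5}$$

By continuity, we can mark increasing times at which $\varepsilon[\tau]$ equals the successive ends of the half-intervals. The first mark is $0$ and the last is $K$. Between the two marks of a half-interval, add one at which its coordinate $\xi$ equals $\min\{\sqrt{\nu[\tau]},1\}$. Such a time exists by the intermediate value theorem.

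If $\nu[\tau]>1$ at some mark, (6.5) proves the bound, since $D\le\sqrt n(h+\ell)$. Otherwise (6.2) applies at every mark. At the $i$th mark, $\ln z=-\lambda_i\omega_i+O(1)$ with $\lambda_i\ge0$. The number of marks depends only on the data, so (6.4) gives
$$rK\ge\sum_i\|\lambda_i\omega_i-\lambda_{i-1}\omega_{i-1}\|-O(1).$$

Let $\phi_i$ be the sum of the angles between consecutive vectors among $\omega_0,\dots,\omega_i$. By (6.3), its last value is $\Theta$. Let $q_i$ be the point of the plane with polar coordinates $(\lambda_i\|\omega_i\|,\ \min\{\phi_i,\pi\})$. This preserves radii and does not increase consecutive angles, so
$$\|q_i-q_{i-1}\|\le\|\lambda_i\omega_i-\lambda_{i-1}\omega_{i-1}\|.$$
The first $\lambda_i$ is $h$, and the last is some $\lambda\ge\ell\ge h$. The triangle inequality in the plane now gives
$$rK\ge D(h,\lambda)-O(1)\ge D(h,\ell)-O(1).\qquad\square$$

### 6.3. THE UPPER BOUND IN THEOREM 3.1

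Lemma 6.3 locates the centers up to a bounded error in logarithms. To control length, we must exclude oscillation of this error.

We use Wilkie's theorem [15] that the real field with exponentiation is o-minimal, together with uniform finiteness [5, chapter 3]. These give the following fact. If $S\subseteq\mathbb R^k\times\mathbb R$ is first-order definable from $+,\cdot,<,\exp$, then the number of connected components of $\{\tau:(\alpha,\tau)\in S\}$ is bounded independently of $\alpha$.

**LEMMA 6.4**

On an interval, let $\varepsilon(\tau)\in[0,1]$ and $\nu(\tau)>0$ each have the form $\alpha_1+\alpha_2\tau+\alpha_3\exp(\alpha_4\tau)$. Let $g$ be affine, and suppose $f(\tau)=\ln z(\varepsilon(\tau),\nu(\tau))-g(\tau)$ satisfies $\|f\|_\infty\le C$. Then $f$ has length at most $CM$, where $M$ depends only on $m$ and $n$.

*Proof*

The center is a semialgebraic function of the data, $\varepsilon$ and $\nu$. So $\{\tau:f_i'(\tau)>0\}$ is definable, with the data, the coefficients and the ends of the interval as parameters. It has at most $M_0(m,n)$ components, and $f_i$ rises by at most $2C$ on each. The total variation of $f_i$ is thus at most $(4M_0+2)C$. Sum over $i$. □

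**LEMMA 6.5**

For every half-interval and all $\lambda,\lambda'\ge0$, there is a curve of centers from $z(\bar\varepsilon,\exp(-\lambda))$ to $z(\tilde\varepsilon,\exp(-\lambda'))$ whose logarithm has length at most
$$\sqrt{n(\lambda-\lambda')^2+2t\lambda\lambda'}+O(1)=\sqrt n\sqrt{\lambda^2+\lambda'^2-2\lambda\lambda'\cos2\varphi_H}+O(1).$$
If $\lambda=\lambda'$, then $\nu$ is constant on this curve.

*Proof*

First hold $\nu=\exp(-\lambda)$ and increase $\xi$ from $0$ to $\nu$. By lemmas 6.3(iii) and 6.4, this has length $O(1)$. Then follow
$$\xi=\exp(-(1-\tau)\lambda),\qquad \nu=\xi\exp(-\tau\lambda'),\qquad 0\le\tau\le1.$$
Here $\nu\le\xi\le1$. The range of $\tau$ splits into at most two intervals, on each of which case (i) or case (ii) of lemma 6.3 holds throughout. On each, $\ln z$ is within $O(1)$ of an affine function.

In this affine function, each of the $n-t$ small coordinates has speed $|\lambda-\lambda'|$, and the large ones are constant. For each $j\in T$, one member of the pair has speed $\lambda$ and the other has speed $\lambda'$. In both cases the squared speed is
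$$(n-t)(\lambda-\lambda')^2+t(\lambda^2+\lambda'^2)=n(\lambda-\lambda')^2+2t\lambda\lambda'.$$
Lemma 6.4 completes the proof. □

List the half-intervals as $H_1,\dots,H_J$, from $\varepsilon=1$ to $\varepsilon=0$. Let $q_0$ and $q_J$ be the points of the plane with polar coordinates $(\sqrt n\,h,0)$ and $(\sqrt n\,\ell,\bar\Theta)$.

If $\Theta<\pi$, choose $q_1,\dots,q_{J-1}$ in order on the segment $q_0q_J$, with $q_i$ on the closed ray of angle $2\varphi_{H_1}+\dots+2\varphi_{H_i}$. If $\Theta\ge\pi$, let all of them be the origin. Either way, $\sum_i\|q_i-q_{i-1}\|=D(h,\ell)$.

Put $\lambda_i=\|q_i\|/\sqrt n$. By lemma 6.5, we can cross $H_i$ from level $\nu=\exp(-\lambda_{i-1})$ to level $\nu=\exp(-\lambda_i)$ with length at most $\|q_i-q_{i-1}\|+O(1)$. These curves join $\hat z$ to $z(0,\nu^*)$ with total length at most $D+O(1)$. Cutting the whole curve into pieces of length $r$ gives an admissible sequence with at most $D/r+O(1)$ steps. □

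### 6.4. THE TWO VARIANTS

*Proof of theorem 3.3*

Let $u\in\mathcal F(1)$ be strictly complementary. By (6.1), $u\le n\hat z$. The set of $\varepsilon$ for which some $z\in\mathcal F(\varepsilon)$ has $\langle z,u\rangle=0$ is closed and omits $0$. Fix $\varepsilon'\in(0,1)$ outside it. The minimum of $\langle\cdot,u\rangle$ on the polyhedron $\mathcal F(\varepsilon')$ is attained, and so is positive.

Choose $k$ with $\varepsilon_k>\varepsilon'\ge\varepsilon_{k+1}$, and $\tau\in[k,k+1]$ with $\varepsilon[\tau]=\varepsilon'$. Then $z[\tau]\asymp z^k$, and (3.1) gives
$$\nu[\tau]\gtrsim\langle z^k,\hat z\rangle\gtrsim\langle z[\tau],u\rangle\gtrsim1.$$
Now apply (6.5). □

*Proof of theorem 3.4*

Inequality (6.4) and the comparison after it also hold for the infinity norm. Choose an end $\varepsilon'$ of a half-interval whose optimal partition differs from those at $0$ and $1$, and a time $\tau$ with $\varepsilon[\tau]=\varepsilon'$.

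Some coordinate is $\lesssim\theta$ at $z^0$ and $\gtrsim1$ at $z[\tau]$. If $\nu[\tau]\le1$, this follows from (6.2) because the partitions differ. Otherwise it follows from lemma 6.1. Likewise, some coordinate is $\gtrsim1$ at $z[\tau]$ and $\lesssim\nu^*$ at $z^K$. Hence $rK\ge h+\ell-O(1)$.

For the upper bound, use the curves of lemma 6.5 with $\lambda_0=h$, $\lambda_J=\ell$ and all other $\lambda_i=0$. In the infinity norm, their affine models have speed at most $h$ on $H_1$, at most $\ell$ on $H_J$, and zero elsewhere. □

## 7. Proofs of theorems 5.1 and 5.2 and of proposition 3.5

*Proof of theorem 5.1*

Let $\nu\le1$. By (6.3), $\sqrt{2|T_H|}=2\sqrt n\sin\varphi_H\le2\sqrt n\,\varphi_H$. So lemma 6.5 with $\lambda=\lambda'$ gives
$$\Lambda(\nu)\le\sqrt n\,\Theta\ln(1/\nu)+O(1).$$

Now let $\nu\ge1$. Fix $\eta>0$ with $2\eta u^\circ(0)\le u^\circ(\varepsilon)$ on $[0,1]$. The point $u^\circ(\varepsilon)+\eta\big(z(0,\nu)-u^\circ(0)\big)$ lies in $\mathcal F(\varepsilon)$. It is $\asymp z(0,\nu)$, because $z(0,\nu)\gtrsim1$. Lemma 6.1 then gives $z(\varepsilon,\nu)\asymp z(0,\nu)$, and lemma 6.4 gives $\Lambda(\nu)=O(1)$.

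Apply lemma 5.3 with $\bar\nu=\theta$ if $\Theta\le\pi$, and with $\bar\nu=1$ otherwise. In both cases the number of steps is at most
$$240\sqrt n\,\bar\Theta h+9\sqrt n(\ell-h)+O(1).$$
Since $D^2/n=(\ell-h)^2+4h\ell\sin^2(\bar\Theta/2)$, we have $D\ge\sqrt n(\ell-h)$ and $D\ge2\sqrt n\,h\bar\Theta/\pi$. Finally, $120\pi+9<400$. □

*Proof of theorem 5.2*

Let $z^*\le\delta_2\hat z$ be optimal, and put $\Delta=\hat z-z^*$ and $z^\varepsilon=z^*+\varepsilon\Delta$. For $\varepsilon\in(0,1]$, $z^\varepsilon$ is a positive point of $\mathcal F(\varepsilon)$, so the centers exist. Fix $\nu\ge\delta_2\theta$, write $z=z(\varepsilon,\nu)$, and let a dot denote $\partial/\partial\varepsilon$.

We first use the orthogonality argument of Mizuno [9] and [6, lemma 7.2]. Complementarity of $z^*$ gives $\langle\hat z,z^*\rangle\le n\theta\delta_2$, and hence $(x^\varepsilon)^Ts^\varepsilon\le n\nu$. Therefore
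$$\langle z,z^\varepsilon\rangle=n\nu+(x^\varepsilon)^Ts^\varepsilon\le2n\nu.$$
Put $\rho(\varepsilon)=\min\{\varepsilon,\ 1-\varepsilon+\varepsilon/\delta_2\}$. Then $|\Delta_i|\le\max\{\hat z_i,z_i^*\}\le z_i^\varepsilon/\rho(\varepsilon)$, so
$$|\langle z,\Delta\rangle|\le2n\nu/\rho(\varepsilon).$$
Also $\langle\Delta,\Delta\rangle\le2n\theta\le2n\nu$.

We have $\dot x/x=-\dot s/s$ and $\dot z-\Delta\in\ker A\times\operatorname{range}A^T$. Thus $\langle\dot z-\Delta,\dot z-\Delta\rangle=0$, and
$$\nu\,\|\dot z/z\|^2=-\langle\dot z,\dot z\rangle=\langle\Delta,\Delta\rangle-2\langle\dot z,\Delta\rangle.$$
Take an interval whose width $w$ is at most the value of $\rho$ at both of its ends. Integrating and using the Cauchy–Schwarz inequality, the squared length of $\ln z$ on it is at most $w(2nw+8n/w)\le10n$.

Dyadic subdivision towards $0$ and towards $1$ covers $[\varepsilon^*,1]$ by at most $1+\log_2(\delta_2/\varepsilon^*)$ such intervals. Hence
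$$\Lambda(\nu)\le\sqrt{10n}\,\big(1+\log_2(\delta_2/\varepsilon^*)\big).$$
Apply lemma 5.3 with $\bar\nu=\delta_2\theta$. □

*Proof of proposition 3.5*

As $\theta\to0$, the data $(A\hat x,\hat s)$ tend to $(A\bar x,\bar s)$. It suffices to show that nondegeneracy and all our constants are stable near the latter data.

Suppose $i$ leaves the basis and $j$ enters at some value of $\varepsilon$. Both basic solutions are optimal there, and so are complementary to each other. By the pivot formulas, the new $x_j$ is a fixed nonzero multiple of the old $x_i$, and the new $s_i$ is a fixed nonzero multiple of the old $s_j$. So the entry that vanishes is the old $x_i$ or the old $s_j$, together with its multiple. Their common root in $\varepsilon$ is simple, and all other basic entries are positive there. Nearby families are therefore nondegenerate, with the same bases.

The constants in theorems 3.1 and 5.1 depend only on $m,n,p,\gamma,r$ and on upper and lower bounds for the positive entries of $u^\circ,u^0,u^+,u^1,u^2$. Here $u^+$ and $u^1$ are basic solutions, and $u^0$ can be taken to be a basic solution or the average of two. The direction $(v,w)$ of lemma 6.2 can be kept fixed, and $u^\circ$ can be chosen continuously. All these points vary continuously with the data and have fixed supports, so the bounds are locally uniform. □

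## 8. Discussion

### 8.1. HOT AND COLD STARTS

For short steps, the leading cost of a wrong guess depends on the data only through $n$ and $\Theta$. Three values of the angle matter.

- Starting at the final tolerance, $\theta=\nu^*$, has a smaller leading cost than the cold start exactly when $\Theta<\pi/3$.
- Some choice of $\theta$ has a smaller leading cost exactly when $\Theta<\pi/2$.
- When $\Theta\ge\pi$, it is optimal up to $O(1)$ to raise $\nu$ to $1$ and proceed as from a cold start.

Theorems 3.3 and 3.4 describe two settings in which a single pivot already makes a hotter start more expensive. This agrees with the computational experience reported in [6, section 8.1].

### 8.2. LIMITS OF THE RESULTS

The additive constant in (1.1) can be large, so the formula describes high accuracy on fixed data. The lower bounds do not apply to superlinear steps, to rounding procedures, or to methods that leave the family $\mathcal F(\varepsilon)$.

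Leaving the family can shorten the route. If the old and new optimal partitions differ in $k$ indices, (6.2) shows that the straight segment from $\ln\hat z$ to $\ln z(0,\nu^*)$ obeys (1.1) with the angle $\arccos(1-k/n)$, which never exceeds $\pi/2$.

We leave open whether any rule for updating the two parameters is within an absolute factor of the best admissible sequence when the additive constant may depend only on $n$.
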